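# Parameter-Independent Control Refinement over Long and Infinite Horizons via Recycled Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed on a nominal stochastic model can be run on an uncertain plant through a refinement that does not know the true parameter. Sub-simulation relations certify such a refinement with a probability loss of order $\eta T$, where $\eta$ is the radius of the parameter set and $T$ is the horizon. We show that this accumulation can be avoided. Suppose that the state is observed, the noise is Gaussian with known nonsingular covariance, the features are bounded, and an interface contracts a tube of radius $\varepsilon\ge\eta$. Then one randomized refinement serves all controllers and all measurable specifications with loss $O((\eta/\varepsilon)\log(eT\varepsilon/\eta))$. Under further regularity and boundedness conditions, including Hölder features with bounded state support, the loss over the *infinite* horizon is $O((\eta/\varepsilon)\log(e/\eta))$. No excitation condition is imposed on the controller. A scalar example shows that these bounds are optimal up to the logarithm when $T\ge\varepsilon^{-2}$. It also shows that the infinite-horizon loss is one if the parameter may vary in time. The finite-horizon result extends to Markov decision processes in bounded exponential families that admit a simulation relation with a margin and a common regenerating part.

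## I. Introduction

Controllers for safety-critical systems are increasingly designed on models learned from data. Simulation relations carry guarantees from such a model to the plant: the controller acts on a virtual trajectory, which must stay close to the real one and follow the law of the model. When the plant has an unknown parameter, the virtual trajectory has to be generated without using that parameter.

Schön, van Huijgevoort, Haesaert and Soudjani [1] identified this requirement and met it with sub-probability couplings. Their refinement attributes the modeling error to the noise, and so loses probability of order $\eta$ at each step. A better analysis cannot remove the accumulation. The virtual noise is biased, and its law over an infinite horizon can be singular to the nominal law. This leads to the following question.

> **Problem 1:** Over a horizon $T\le\infty$, how much probability must a parameter-independent refinement lose if it is to preserve all specifications up to a state error $\varepsilon$?

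For the Gaussian systems of Sec. IV, we show that the worst-case answer is
$$\eta\,\min\{\sqrt T,\ 1/\varepsilon\},$$
up to one logarithmic factor. The case $T=\infty$ needs Assumption 2. If $N$ data points give $\eta=O(N^{-1/2})$, then order $(\varepsilon\delta)^{-2}$ points, up to logarithms, suffice for a loss $\delta$. A per-step certificate asks for order $T^2/\delta^2$.

The construction has three ingredients.

1. An independent, noisy, unbiased estimate of the parameter suffices to produce one *exactly* nominal transition.
2. The estimate can then be restored. It becomes independent of the closed loop again whenever the coupling regenerates, so the same estimates serve indefinitely.
3. The initial estimates are noisy enough to be replaced by pure noise. This replacement is paid for only once.

### A. Paper structure

Sec. II defines the error of a refinement. Sec. III gives the construction for general Markov decision processes, and Sec. IV applies it to nonlinear Gaussian systems. Sec. V proves the lower bounds, and Sec. VI concludes. The infinite-horizon proof is in the Appendix.

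### B. Related work

The closest work is [1], which builds on the approximate simulation relations of [2], [3]. Its existence result [1, Thm. 2] obtains a state mapping by conditioning a coupling, and that mapping may depend on the parameter. Its parameter-independent mapping [1, Thm. 5] has a positive loss at each step. For a *known* linear system, probability loss can be traded for output error [4].

Refinements can also be tailored to a single specification through its value function [5]. Robust abstractions let an adversary select the parameter at every step [6]. Recent work studies the convergence of uncertain abstractions [7], [8] and shared parameters in finite models [9]. These methods bound the value of a given objective, and our lower bounds do not apply to that task. They do not reproduce the law of one nominal model for every controller. Theorem 3(b) shows that this is in general impossible against a per-step adversary.

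Causal filters that convert the law of one model into that of another are used for parameter privacy [10], but they take the true parameter as an input.

Several of our tools are classical. Conditioning on a sufficient statistic underlies recursive residuals [11], the conditional probability integral transform [12], and data thinning [13]. Regeneration by splitting is due to Nummelin [14] and to Athreya and Ney. Masking a small shift with Gaussian noise is standard in differential privacy [15]. To our knowledge, the exact closed-loop recycling in Proposition 1 and the resulting bounds are new.

## II. Preliminaries and Problem Statement

### A. Preliminaries

All state and input spaces are Borel spaces, and all maps and kernels are measurable. The parameter lies in $\mathbb H=\mathbb R^d$ or $\ell^2$. We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms.

A *token of precision $W$* is a random variable $S\sim\mathcal N(W\theta,W)$. Thus $W^{-1}S$ is an unbiased estimate of $\theta$ with covariance $W^{-1}$. Every precision below is a positive multiple of the identity plus a positive semidefinite operator of finite rank. When $\mathbb H=\ell^2$, the token is a random sequence, and $\langle h,S\rangle$ denotes the almost sure limit of partial sums.

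### B. Uncertain stochastic systems

For $z=(x,u)$, the plant $\mathbf M(\theta)$ has the transition kernel
$$\mathbf t_\theta(dx^+|z)=\exp\big(\langle\theta,g(z,x^+)\rangle-A_\theta(z)\big)\,\mathbf t_0(dx^+|z),\qquad|\theta|\le\eta.\tag{1}$$
Here $\mathbf t_0$ and $g$ are known, and $A_\theta$ normalizes the kernel. The parameter is measured from the identified model, so $\eta$ is the radius of a confidence or credible set.

The abstract model $\widehat{\mathbf M}$ has kernel $\hat{\mathbf t}(d\hat x^+|\hat x,\hat u)$. We fix a measurable relation $\mathcal R$ containing the initial pair $(\hat x_0,x_0)$. Our constructions use an interface $u=\mathbf i(\hat x,x,\hat u)$. An abstract controller may be randomized and history dependent. It induces a law $\hat{\mathbb P}$ on the executions $\hat\omega=(\hat x_0,\hat u_0,\hat x_1,\dots)$ of $\widehat{\mathbf M}$.

### C. Problem statement

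**Definition 1 (Parameter-independent refinement):** A *refinement* is a randomized device with memory that depends neither on $\theta$ nor on the abstract controller. At step $k$, it receives $\hat u_k$, applies an input $u_k$, observes $x_{k+1}$, and reports $\hat x_{k+1}$. It has *error $\delta$ over the horizon $T$* if
$$\mathbb P_\theta\big(\hat\omega\in A\ \text{ and }\ (\hat x_k,x_k)\in\mathcal R\text{ for all }k\le T\big)\ \ge\ \hat{\mathbb P}(A)-\delta\tag{2}$$
for all $|\theta|\le\eta$, all abstract controllers, and all measurable sets $A$ of executions of length $T$.

This is a sub-probability coupling in the sense of [1], imposed on whole paths. Suppose that every state sequence related to an execution in $A$ satisfies a specification $\psi$. Then the refined controller satisfies $\psi$ with probability at least $\hat{\mathbb P}(A)-\delta$ for every $|\theta|\le\eta$. This holds for all measurable $\psi$ simultaneously, including all of LTL when $T=\infty$.

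## III. Control Refinement via Recycled Estimates

### A. Recycling one token

**Lemma 1 (Recycling):** *Let $S\sim\mathcal N(W\theta,W)$ and $x^+\sim\mathbf t_\theta(\cdot|z)$ be independent. Write $g(\xi)=g(z,\xi)$ and $Z=S+g(x^+)$. The conditional law of $x^+$ given $Z$ is*
$$q_Z(d\xi)\ \propto\ \exp\big(\langle W^{-1}g(\xi),Z\rangle-\tfrac12\langle W^{-1}g(\xi),g(\xi)\rangle\big)\,\mathbf t_0(d\xi|z),\tag{3}$$
*which does not involve $\theta$. If $x'$ is a fresh draw from $q_Z$ and $S'=Z-g(x')$, then $(S',x')$ has the law of $(S,x^+)$.*

*Proof:* Given $x^+=\xi$, we have $Z\sim\mathcal N(W\theta+g(\xi),W)$. By the Cameron–Martin formula, the density of $(Z,x^+)$ with respect to $\mathcal N(0,W)\otimes\mathbf t_0$ is
$$\exp\big(\langle\theta,Z\rangle-\tfrac12\langle\theta,W\theta\rangle-A_\theta(z)\big)$$
times the exponential in (3), because the terms $\pm\langle\theta,g(\xi)\rangle$ cancel. This proves (3). Hence $(Z,x')$ and $(Z,x^+)$ have the same law. ∎

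The restored token $S'$ is correlated with $x^+$, so it cannot be reused at once. We wait until the plant state has forgotten it.

### B. Regeneration and the refinement

**Definition 2 (Regeneration kernel):** A *regeneration kernel* is a sub-probability kernel $\nu(d\hat x^+,dx^+|\hat x,\hat u)$ carried by $\mathcal R$, with mass at least $p>0$ and first marginal $\hat\nu\le\hat{\mathbf t}$. It does not depend on $x$. For an extra symbol $*$, let
$$\Pi(\cdot|\hat x,\hat u)=\nu+(\hat{\mathbf t}-\hat\nu)\otimes\delta_* .$$
This is the law of a pair $O=(\hat x^+,m)$ whose *mark* $m$ is either a plant state or $*$.

A *step rule* assigns to $(\hat x,x,\hat u,W,Z)$ a coupling of $O\sim\Pi$ and $x^+\sim q_Z$. The step *succeeds* if $(\hat x^+,x^+)\in\mathcal R$ and $m\in\{*,x^+\}$. Otherwise it *fails*.

Fix $\sigma>0$ and an integer $L\ge1$, and put
$$V=\sigma^{-2}I,\qquad \pi_j=\frac{L}{(L+j-1)(L+j)},\qquad\text{so that }\sum_{j\ge1}\pi_j=1.$$
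The refinement starts with independent $S_j\sim\mathcal N(0,\pi_jV)$, $j\ge1$, and a counter $j=1$. Each step proceeds as follows.

1. Apply $u=\mathbf i(\hat x,x,\hat u)$ and observe $x^+$. Put $W=\pi_jV$ and $Z=S_j+g(z,x^+)$.
2. Draw $O=(\hat x^+,m)$ from its conditional law given $x^+$ under the step rule. Report $\hat x^+$.
3. Draw a fresh $x'\sim q_Z$. Replace $S_j$ by $Z-g(z,x')$, and increase $j$ by one.
4. If $m\ne*$, reset $j=1$. The next step begins a new *cycle*.

After the first failure, the refinement may act arbitrarily.

An abstract state may be declared *idle* if $g$ vanishes at all plant states related to it. At such a state the step rule is applied with $q_Z=\mathbf t_0$, no token is used, and $j$ is not increased. All other steps are *active*. Idle steps occur only in the Appendix.

For the analysis we define an *ideal process*, which differs in two ways.

- The tokens start with the laws $\mathcal N(\pi_jV\theta,\pi_jV)$.
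- After a failure, the rest of the cycle is *skipped*. At a skipped step, $O$ is drawn directly from $\Pi$, the tokens are unchanged, and the counter advances as usual. The next cycle starts with the plant placed at the mark $m$. Skipped steps are not counted as failures.

Let $j_k$ be the counter at step $k$. Call $(\hat u_0,O_0,\dots,O_{k-1},\hat u_k)$ the *record* at step $k$. Let $\mathcal F_k$ be generated by the record and by all variables used earlier *in the current cycle*.

**Proposition 1 (Exactness):** *The ideal process has the following properties.*

*(a) Given the record, $O_k\sim\Pi(\cdot|\hat x_k,\hat u_k)$. In particular, $\hat\omega\sim\hat{\mathbb P}$.*

*(b) Given $\mathcal F_k$, the token used at an active step $k$ has law $\mathcal N(W\theta,W)$ with $W=\pi_{j_k}V$.*

*(c) Given the record at the end of a cycle, the tokens and the draw $x'$ from the cycle's first step are independent. Their laws are $\mathcal N(\pi_jV\theta,\pi_jV)$ and $\mathbf t_\theta(\cdot|z)$, where $z$ is the cycle's first state-input pair.*

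*Consequently, the refinement satisfies (2) with*
$$\delta=\frac\eta\sigma+\sum_{k<T}\mathbb P(\text{step }k\text{ of the ideal process fails}).\tag{4}$$

*Proof:* We use induction over cycles. Suppose that, given the record at the start of a cycle, the tokens are independent with the stated laws. The plant state at that time is $x_0$ or the last mark, so it is determined by the record. Each token is used at most once in a cycle. Hence the unused tokens keep their joint law given $\mathcal F_k$, which proves (b).

Consider an active step that is not skipped. By Lemma 1, $x^+\sim q_Z$ given $(\mathcal F_k,Z)$. Therefore $O_k\sim\Pi$ given $(\mathcal F_k,Z,x')$. Using Lemma 1 again, the conditional law of $(S',x',O_k)$ given $\mathcal F_k$ is
$$\mathcal N(W\theta,W)\otimes\mathbf t_\theta(\cdot|z_k)\otimes\Pi(\cdot|\hat x_k,\hat u_k).$$
At a skipped active step, the unchanged token and $O_k$ have the product of the first and third factors as their law. At an idle step, $O_k$ has the third factor as its law.

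The first and third factors depend only on the record. So does the second factor at the first step of the cycle, and so does the conditional law of the next abstract input. Multiplying these conditional laws along the cycle proves (a) and (c), and completes the induction.

The initial token laws of the two processes differ by a Gaussian shift of squared Cameron–Martin norm $\sum_j\pi_j|\theta|^2/\sigma^2\le\eta^2/\sigma^2$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-\eta/\sigma$. On that event the two processes agree until the first failure. Property (a) and a union bound give (4). ∎

The induction also allows an update of $V$ and the tokens between cycles. The new $V$ must be determined by the record. Given the record, the new tokens must again be independent with laws $\mathcal N(\pi_jV\theta,\pi_jV)$.

### C. From relations with a margin to refinements

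**Theorem 1 (General Markov decision processes):** *Let $|g|\le1$ and $0<\eta\le\lambda\le1$, and let $\nu$ be a regeneration kernel. Suppose that for all $(\hat x,x)\in\mathcal R$, all $\hat u$, and every probability measure $q$ with*
$$\Big|\log\frac{dq}{d\mathbf t_0(\cdot|x,\mathbf i(\hat x,x,\hat u))}\Big|\le\lambda,$$
*there is a measurably chosen coupling $v\ge\nu$ of $\hat{\mathbf t}(\cdot|\hat x,\hat u)$ and $q$ that is carried by $\mathcal R$. Then for every $T<\infty$ there is a refinement with error*
$$\delta\le\frac{20\,\eta}{\lambda\sqrt p}\,\log\frac{eT\lambda}{\eta}.$$

*Proof:* We may assume $\eta\le\lambda/8$, since otherwise the bound exceeds one. Put $\ell=\log(eT\lambda/\eta)$, $L=\lceil\ell/p\rceil$ and $\sigma^2=\lambda^2/(128L\ell)$. By Proposition 1(a),
$$\mathbb P(j_k>L)\le(1-p)^L\le e^{-\ell}.$$
If $j_k\le L$, then $W^{-1}=a^2I$ with $a^2\le4L\sigma^2=\lambda^2/(32\ell)$.

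Let $h$ be the exponent in (3), let $\bar h$ be its truncation to $[-\lambda/2,\lambda/2]$, and let $\bar q\propto e^{\bar h}\mathbf t_0$. The hypothesis provides a coupling $v$ for $\bar q$. Give the part $\nu$ the mark $x^+$ and the part $v-\nu$ the mark $*$. As the step rule, glue this coupling to a maximal coupling of $\bar q$ and $q_Z$.

The measures $\bar q$ and $q_Z$ are proportional outside $B=\{|h|>\lambda/2\}$. The failure probability given $Z$ is therefore at most
$$q_Z(B)+\bar q(B)\le q_Z(B)+e\,\mathbf t_0(B).$$
By Proposition 1(b), $a^2Z=\theta+a\Xi+a^2g(x^+)$, where $\Xi$ is standard Gaussian and independent of $x^+$. Thus
$$|h(\xi)|\le\eta+\tfrac32a^2+a|\langle g(\xi),\Xi\rangle|\le\lambda/4+a|\langle g(\xi),\Xi\rangle|.$$
Take first $\xi=x^+$ and then an independent $\xi\sim\mathbf t_0$. This bounds both $\mathbb E\,q_Z(B)$ and $\mathbb E\,\mathbf t_0(B)$ by $2e^{-\lambda^2/(32a^2)}\le2e^{-\ell}$.

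Each step therefore fails with probability at most $9e^{-\ell}$. Since $L\le2\ell/p$, (4) is at most $16\eta\ell/(\lambda\sqrt p)+9\eta/(e\lambda)$. ∎

For finite models, the hypothesis holds for some $\lambda,p>0$ if $\mathcal R$ is connected as a bipartite graph and the nominal kernels have couplings with support exactly $\mathcal R$. Indeed, a small change of one marginal can be absorbed along a spanning tree. Taking $g$ to be the indicator vector of $(x,u,x^+)$ makes every transition probability uncertain.

## IV. Refinement for Nonlinear Systems

Consider the systems on $\mathbb R^n$
$$x^+=F(x,u)+\theta^\top f(x,u)+w,\qquad \hat x^+=\hat F(\hat x,\hat u)+\hat w,\tag{5}$$
with i.i.d. standard Gaussian noise. A known nonsingular covariance reduces to this case by a change of coordinates. The features take values in $\mathbb R^d$ or $\ell^2$ and satisfy $|f|\le1$. This is the model class of [1] with bounded features, where $F$ is the identified drift. The case $\ell^2$ covers residuals in a ball of a separable reproducing kernel Hilbert space with bounded kernel.

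With $y=x^+-F(z)$, the plant has the form (1) with $g=f(z)y^\top$. Precisions act on each of the $n$ columns of a token. Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let $\mathcal R=\{\|x-\hat x\|\le\varepsilon\}$.

**Assumption 1 (Contracting tube):** For some $\rho\in[0,1)$, all $(\hat x,x)\in\mathcal R$ and all $\hat u$,
$$\|F(x,\mathbf i(\hat x,x,\hat u))-\hat F(\hat x,\hat u)\|\le\rho\varepsilon .$$

For $\hat F=F$, this holds with $u=\hat u$ if $F$ is a contraction in $x$. It also holds, in a suitable norm, for a stabilizable linear drift with the interface $u=\hat u+K(x-\hat x)$.

**Assumption 2 (Infinite horizon):** The map $f$ is Hölder continuous and vanishes for $|x|>R_0$. In addition, one of the following holds.

- (i) $\hat F$ is bounded, the inputs are Euclidean, the abstract inputs are bounded, and $\mathbf i$ is Lipschitz.
- (ii) $f$ does not depend on $u$, and $\hat F$ is bounded on bounded sets of states, uniformly in $\hat u$.

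Case (ii) includes a linear nominal model with bounded inputs and an unknown nonlinearity on a bounded region.

**Theorem 2 (Long and infinite horizons):** *Let $0<\eta\le\varepsilon\le1$, and let (5) satisfy Assumption 1.*

*(a) For every $T<\infty$ there is a refinement with error*
$$\delta\le\min\Big\{\eta\sqrt T,\ \ C\,\frac\eta\varepsilon\log\frac{eT\varepsilon}\eta\Big\},$$
*where $C$ depends only on $n$, $\|\cdot\|$ and $\rho$.*

*(b) If Assumption 2 also holds, there is a refinement whose error over the infinite horizon is*
$$\delta\le C\,\frac\eta\varepsilon\log\frac e\eta,$$
*where $C$ also depends on the constants and input dimensions in Assumption 2.*

*Neither constant depends on the number of features.*

We begin by constructing the step rule. Below, $c,C>0$ denote constants with the dependence stated in the theorem. Put $\kappa=(1-\rho)/3$. We may assume that $\|\theta^\top f\|\le\kappa\varepsilon/2$ for all $|\theta|\le\eta$. Otherwise $\eta/\varepsilon$ is bounded below, and the bounds involving $C$ are trivial.

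Let $a^2=f^\top W^{-1}f$ and $\beta=(1+a^2)^{-1/2}$. By (3), the law of $y$ given $Z$ is $\mathcal N(b,\beta^2I)$ with $b=\beta^2Z^\top W^{-1}f$. Since $Z^\top W^{-1}f=S^\top W^{-1}f+a^2y$, in the ideal process we have, given $\mathcal F_k$,
$$b\sim\mathcal N(\theta^\top f,\ a^2\beta^2I),\qquad r:=(y-b)/\beta\sim\mathcal N(0,I).\tag{6}$$

Let $\gamma$ be the standard Gaussian measure, with density $\varphi$. Let $\mathrm U$ be the uniform distribution on $\{\|\zeta\|\le\varepsilon\}$. For $R\ge2\sqrt n$ and $p_0\in(0,1)$, define
$$\Lambda(dw,d\zeta)=p_0\,\mathbf 1\{|w|\le R\}\,\gamma(dw)\,\mathrm U(d\zeta).$$
Let $\nu$ be the image of $\Lambda$ under $\hat x^+=\hat F(\hat x,\hat u)+w$, $x^+=\hat x^++\zeta$. This is a regeneration kernel, and its mass $p$ lies in $[3p_0/4,\,p_0]$.

**Lemma 2 (Gaussian step rule):** *For some $p_0$ depending only on $n$, $\|\cdot\|$, $\rho$ and $R$, there is a step rule such that*
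$$\mathbb P(\text{step }k\text{ fails}\mid\mathcal F_k)\le Ce^{-c\varepsilon^2/a^2}.$$
*Steps with $a=0$ succeed almost surely.*

*Proof:* If $a^2>\varepsilon$ or $\|b\|>\kappa\varepsilon$, use the independent coupling. Otherwise put $\mu=F(x,u)-\hat F(\hat x,\hat u)+b$, so that
$$x^+-\hat x^+=\mu+\beta r-\hat w,\qquad\|\mu\|\le(\rho+\kappa)\varepsilon .$$
We couple $r$ and $\hat w$ using one long jump, which regenerates, and several short jumps, which restore the marginals.

For $(w,\zeta)$ in the support of $\Lambda$, let $D=(w+\zeta-\mu)/\beta-w$. Since $1/\beta-1\le a^2\le\varepsilon$, both $|D|$ and $\|D\|$ are at most $K\varepsilon$, where $K$ depends only on $R$ and the norm. Put
$$M=\lceil K/\kappa\rceil,\qquad w_i=w+\tfrac iMD\quad(0\le i\le M),\qquad p_0=\frac{e^{-RK-K^2/2}}{M+1}.$$
Let $\Lambda_i$ be the image of $\Lambda$ under $w_i$. For fixed $\zeta$, the map $w\mapsto w_i$ is a dilation by a factor at least one, followed by a translation. Also $\varphi(w)\le e^{RK+K^2/2}\varphi(w_i)$. Hence $\Lambda_i\le\gamma/(M+1)$.

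Define the law of $(r,\hat w,m)$ as the sum of three parts:

1. $(r,\hat w)=(w_M,w_0)$ under $\Lambda$, with $m=x^+$;
2. $(r,\hat w)=(w_{i-1},w_i)$ under $\Lambda$ for each $i=1,\dots,M$, with $m=*$;
3. $r=\hat w$ under $\gamma-\sum_{i=0}^M\Lambda_i$, with $m=*$.

Both $r$ and $\hat w$ have law $\gamma$. In the first part $x^+-\hat x^+=\zeta$. Thus $O\sim\Pi$, and the step succeeds on that part. In the other two parts $\|r-\hat w\|\le\kappa\varepsilon$, and so
$$\|x^+-\hat x^+\|\le(\rho+2\kappa)\varepsilon+a^2\|r\|.$$

A failure therefore requires $a^2>\varepsilon$, or $\|b\|>\kappa\varepsilon$, or $a^2\|r\|>\kappa\varepsilon$. If $a^2>\varepsilon$, then $\varepsilon^2/a^2<1$ and the claim is trivial. Otherwise $a\le1$, and the claim follows from (6) and Gaussian tail bounds. ∎

*Proof of Theorem 2(a):* For the first bound, report $\hat x^+=\hat F(\hat x,\hat u)+y$, as in [1]. Assumption 1 preserves $\mathcal R$. The law of $\hat\omega$ has relative entropy at most $T\eta^2/2$ with respect to $\hat{\mathbb P}$, so Pinsker's inequality applies.

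For the second bound, take $R=2\sqrt n$ and $\sigma=\varepsilon/L$. Let $s_k^2=f(z_k)^\top V^{-1}f(z_k)\le\sigma^2$, with $s_k=0$ at skipped steps. Then $a^2\le s_k^2(L+j_k)^2/L$. Let $t\in(0,1]$. If $s_k\le\sigma t$ and $j_k\le L/\sqrt t$, it follows that $a^2\le4\varepsilon^2t/L$. By Lemma 2,
$$\mathbb P(\text{step }k\text{ fails}\mid\mathcal F_k)\le Ce^{-cL/t}+\mathbf 1\{j_k>L/\sqrt t\}\quad\text{on }\{s_k\le\sigma t\}.\tag{7}$$
Take $t=1$ and use $\mathbb P(j_k>L)\le(1-p)^L$. Then (4) gives
$$\delta\le\eta L/\varepsilon+CTe^{-cL}.$$
Choose $L=\lceil c^{-1}\log(eT\varepsilon/\eta)\rceil$. ∎

The proof of Theorem 2(b) is in the Appendix. It uses the spare draw $x'$ in Proposition 1(c) to improve the tokens while keeping the ideal process exact.

**Remark (Unbounded features):** Suppose that $|f|\le1$ and Assumption 1 hold only while $\hat x$ stays in a working region. This is the situation for rescaled polynomial features. The proof of part (a) then gives the same bound for executions stopped at the first exit, since later failures need not be counted.

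## V. Case Study: Limits of Parameter Independence

Consider the scalar systems
$$x_{k+1}=\theta f(x_k)+w_k,\qquad\hat x_{k+1}=\hat w_k,\qquad x_0=\hat x_0=0,\tag{8}$$
where $f:\mathbb R\to[0,1]$ is Lipschitz, equals $1$ on $[-4,4]$, and vanishes outside $[-5,5]$. Assumptions 1 and 2 hold. If $\theta$ were known and $\eta\le\varepsilon$, the report $\hat x_{k+1}=w_k$ would have error zero. Any error in this example is therefore due to parameter independence.

**Theorem 3 (Lower bounds):** *There are absolute constants $c,C>0$ such that the following hold for (8) when $0<\eta\le\varepsilon\le1/800$ and $1\le T\le\infty$.*

*(a) Every refinement has error $\delta\ge c\,\eta\min\{\sqrt T,1/\varepsilon\}$.*

*(b) If (2) is required for every deterministic sequence of parameters $\theta_k\in\{-\eta,\eta\}$, then $\delta\ge1-C/(\eta^2T)$. In particular, no error below one is possible for $T=\infty$.*

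*Proof:* Call a run *good* if $|x_k-\hat x_k|\le\varepsilon$ throughout. We have $f(x_0)=1$, and $f(x_{k+1})=1$ whenever $|w_k|\le3$. Hence, for every $N$,
$$\sum_{k<N}f(x_k)\ \ge\ G_N:=\#\{k<N:|w_k|\le3\}.\tag{9}$$

*(a)* Put $N=\min\{T,\lfloor(800\varepsilon)^{-2}\rfloor\}$, $\tau=\varepsilon\sqrt N$ and $\Delta=\eta\sqrt N$, so that $\Delta\le\tau\le1/800$. Let $Y=N^{-1/2}\sum_{k=1}^Nx_k$, and define $\hat Y$ in the same way. On good runs, $\{\hat Y>0\}$ coincides with
$$E=\{Y>\tau\}\cup E',\qquad E'=\{|Y|\le\tau,\ \hat Y>0\}.$$
Applying (2) to $\{\hat Y>0\}$ and to its complement gives $|\mathbb P_\theta(E)-\frac12|\le\delta$. Thus $\mathbb P_\eta(E)-\mathbb P_0(E)\le2\delta$.

Drive the plants with $\theta=0$ and $\theta=\eta$ by the same noise, and write $Y_0,Y_\eta$ for the two values of $Y$. By (9), $Y_\eta\ge Y_0+\Delta G_N/N$. Given $Y_0=y$ with $|y|\le1$, each $w_k$ is Gaussian with mean in $[-1,1]$ and variance at most one. Hence $|w_k|>3$ has conditional probability at most $0.05$. By Markov's inequality, $G_N\ge N/2$ has conditional probability at least $0.9$. Therefore
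$$\mathbb P_\eta(Y>\tau)-\mathbb P_0(Y>\tau)\ge0.9\,\mathbb P(\tau-\Delta/2<Y_0\le\tau)\ge\Delta/10.$$

The likelihood ratio of $\mathbb P_\eta$ to $\mathbb P_0$ up to time $N$, including the refinement's randomness, has variance at most $e^{\Delta^2}-1\le2\Delta^2$. Also $\mathbb P_0(E')\le\tau$. By Cauchy–Schwarz,
$$|\mathbb P_\eta(E')-\mathbb P_0(E')|\le\Delta\sqrt{2\tau}\le\Delta/20.$$
Thus $\delta\ge\Delta/40$, which proves (a).

*(b)* It suffices to treat finite $T$. Let $\theta_k=\eta\xi_k$ with independent uniform signs $\xi_k$, and let $H=\sum_{k<T}\xi_k\hat x_{k+1}$. For each fixed sign sequence, Chebyshev's inequality gives
$$\hat{\mathbb P}(H\le\eta T/2)\ge1-4/(\eta^2T).$$
Let $\zeta_k$ be $x_k-\hat x_k$ truncated to $[-\varepsilon,\varepsilon]$. On good runs,
$$H=\eta\sum_{k<T}f(x_k)+\sum_{k<T}\xi_kw_k-\sum_{k<T}\xi_k\zeta_{k+1}.$$
Given the state path and the refinement's randomness, the $\zeta_k$ are fixed. The signs are then independent, with means $\tanh(\eta f(x_k)x_{k+1})$. So the last sum has conditional mean at most $\varepsilon\eta\sum_k|x_{k+1}|$ and conditional variance at most $T$.

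By (9) and Chebyshev's inequality, the following all hold outside an event of probability $C/(\eta^2T)$:

- the first term is at least $0.9\eta T$;
- the second term is at least $-0.1\eta T$;
- $\sum_k|x_{k+1}|\le3T$, and the last sum is at most $0.2\eta T$.

Hence a run is good and has $H\le\eta T/2$ with probability at most $C/(\eta^2T)$. The same bound holds for some fixed sign sequence, and (2) gives the claim. ∎

On (8), the state mapping of [1] reports $\hat x_k=x_k$. By (9), its running average under $\theta=\eta$ is eventually at least $0.9\eta$. Its infinite-horizon error is therefore one for every $\eta>0$, whereas the error in Theorem 2(b) tends to zero with $\eta$.

Taking $T=1$ in Theorem 3(a) shows that the one-step loss in [1] already has the optimal order. The gain in Theorem 2 comes from not paying that loss repeatedly.

## VI. Discussion and Conclusions

For Gaussian systems with bounded features and a contracting tube, the worst-case cost of not knowing a constant parameter is $\eta\min\{\sqrt T,1/\varepsilon\}$, up to a logarithm. Under Assumption 2 this extends to the infinite horizon. One refinement then transfers every measurable specification from the nominal model. Theorem 3(b) shows that constancy of the parameter is essential.

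The refinement needs randomization, memory and full state observation. Its constants have not been optimized and may be large in high state dimension. We have not determined whether the logarithms or Assumption 2 can be removed. Noisy measurements remain open, because the marks in Definition 2 refer to the plant state.

## Appendix: Proof of Theorem 2(b)

Let $R_1=R_0+\max\{|\zeta|:\|\zeta\|\le1\}$, and declare $\hat x$ idle if $|\hat x|>R_1$. Idle steps have $f=0$ and almost surely do not fail. Take $\sigma=\varepsilon/L$ and
$$R=\max\{2\sqrt n,\ R_1+\sup|\hat F|\}.$$
The supremum is over all states and inputs in case (i), and over active states and all inputs in case (ii).

### 1) Learning between cycles

Suppose that a cycle's first step is active, with state-input pair $z$, feature $f=f(z)$ and spare draw $x'$. Put $y'=x'-F(z)$. At the end of the cycle, update
$$V\leftarrow V+ff^\top,\qquad S_j\leftarrow S_j+f\,(\pi_jy'+B_j)^\top.$$
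Here $B_j$ are the increments of a fresh standard Brownian bridge in $\mathbb R^n$ over consecutive intervals of lengths $\pi_j$.

The feature $f$ is determined by the record. By Proposition 1(c), given the record, $y'\sim\mathcal N(\theta^\top f,I)$ is independent of the tokens. The variables $\pi_jy'+B_j$ are increments of a Brownian motion with drift $\theta^\top f$. They are therefore independent, with laws $\mathcal N(\pi_j\theta^\top f,\pi_jI)$.

The updated tokens thus have the required laws for the updated $V$. Proposition 1 and (7) remain valid.

### 2) Counting uncertain steps

**Lemma 3 (Few uncertain steps):** *There are constants $C,\chi$ such that, for all $t\in(0,1]$ and all integers $j\ge0$,*
$$\sum_{k\ge0}\mathbb P(s_k>\sigma t,\ j_k>j)\le C\sigma^{-2}t^{-\chi}(1-p)^{j/2}.$$

*Proof:* Put $J=\lceil4/(\sigma t)^2\rceil$. Suppose that $J$ of the features added to $V$ lie within $t/2$ of $f(z_k)$, and let $\bar f$ be their average. Then $V\succeq J\bar f\bar f^\top$ and $V\succeq\sigma^{-2}I$, so
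$$s_k\le J^{-1/2}+\sigma|f(z_k)-\bar f|\le\sigma t.\tag{10}$$

We claim that, for some $Q\le Ct^{-C}$, the active times split into at most $Q$ classes with the following property. If $\tau$ is the $i$th time in a class, with $\tau=\infty$ if there is none, then
$$\mathbb P(\tau<\infty,\ s_\tau>\sigma t)\le Q\,\mathbb P\big(\mathrm{Bin}((i-2)_+,1/Q)\le J\big),\tag{11}$$
$$\mathbb P(\tau<\infty,\ j_\tau>j)\le(1-p)^j.\tag{12}$$

*Case (i).* Partition the bounded set of active pairs $(\hat x,\hat u)$ into cells of diameter at most $h\le1$. These cells define the classes. Cover $\{\|\zeta\|\le\varepsilon\}$ by at most $(3/h)^n$ balls of radius $h\varepsilon$ centered in it. By convexity, each ball has $\mathrm U$-measure at least $(h/2)^n$. For a suitable $h=ct^{C}$, the feature $f(\hat x+\zeta,\mathbf i(\hat x,\hat x+\zeta,\hat u))$ varies by at most $t/2$ on each product of a cell and a ball.

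Condition on the entire abstract execution. The controller does not see the marks, so by Proposition 1(a) the marks are conditionally independent. Every active time $k\ge1$ has $|\hat w_{k-1}|\le R$. It therefore starts a cycle with probability $p_0$, and in that event $x_k-\hat x_k\sim\mathrm U$.

At least $(i-2)_+$ earlier times in the class are positive. Each of them independently starts a cycle in a given ball with probability at least $p_0(h/2)^n\ge1/Q$. Of these cycles, all but possibly the last are complete by time $\tau$. Now (10) and a union bound over the balls give (11).

If $j_\tau>j$, none of the last $j$ active times up to and including $\tau$ starts a cycle. Since $p\le p_0$, this gives (12).

*Case (ii).* Use a single class. Cover $\{|x|\le R_0\}$ by at most $Ct^{-C}$ of its subsets, each of volume at least $ct^{C}$, on which $f$ varies by at most $t/2$. By the choice of $R$, the mark of an active step has density at least $p_0\min_{|w|\le R}\varphi(w)$ on $\{|x|\le R_0\}$.

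Given the record, each active step is therefore followed by a cycle starting in a prescribed subset with probability at least $1/Q$. Compare the $i-1$ earlier active steps with independent trials, and discard the last cycle as before. Then (10) and a union bound give (11), because $s_\tau=0$ when $|x_\tau|>R_0$.

If $j_\tau>j$, the $j$ preceding active steps all had the mark $*$. Each has this mark with conditional probability $1-p$, which gives (12).

*Summation.* For $N\ge2JQ$, Chernoff's bound gives $\mathbb P(\mathrm{Bin}(N,1/Q)\le J)\le e^{-N/(8Q)}$. By (11),
$$\sum_{\text{classes}}\ \sum_{i\ge1}\mathbb P(\tau<\infty,\ s_\tau>\sigma t)^{1/2}\le CJQ^{5/2}\le C\sigma^{-2}t^{-\chi}.$$
Only active steps can have $s_k>0$. The lemma now follows from (12) and the inequality $\mathbb P(A\cap B)\le\mathbb P(A)^{1/2}\mathbb P(B)^{1/2}$. ∎

### 3) Summing the failure probabilities

Steps with $s_k=0$ almost surely do not fail. Split the other steps according to $\sigma t/2<s_k\le\sigma t$, for $t=1,\frac12,\frac14,\dots$. Apply (7), and then Lemma 3 at level $t/2$ with $j=0$ and $j=\lfloor L/\sqrt t\rfloor$. This gives
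$$\sum_{k\ge0}\mathbb P(\text{step }k\text{ fails})\le C\sigma^{-2}\sum_t t^{-\chi}e^{-cL/\sqrt t}\le C\sigma^{-2}e^{-cL/2}.$$
The last inequality uses $2L/\sqrt t\ge L+1/\sqrt t$. The bound is uniform in $\theta$ and in the abstract controller. By (4),
$$\delta\le\frac{\eta L}{\varepsilon}+\frac{CL^2}{\varepsilon^2}\,e^{-cL/2}.$$
Choose $L=\lceil C'\log(e/\eta)\rceil$, with $C'$ large enough that $CL^2e^{-cL/2}\le\eta^2$. Since $\eta\le\varepsilon$, the second term is at most $\eta/\varepsilon$. This proves Theorem 2(b). ∎
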